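\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\Vcal{\mathcal{V}}
\def\Tcal{\mathcal{T}}
\def\NW{\mathbf{NW}}
\def\ones{\mathbf{1}}
\title{Positivity and the Vertices of the Transportation Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cuturi obtained positive definite kernels on histograms $r,c$ by summing over all integral points of their transportation polytope, or over its Northwestern corner vertices. We ask whether the other vertices can take part in such a sum. We prove that they can: explicit product weights, derived from Cayley's formula, make the sum over all vertices positive definite, and we determine exactly which weights of this form do so. For real histograms, the weight $\prod r_ic_j/x_{ij}^{\theta}$ with $\theta<1$, taken over the nonzero entries of a vertex, works if and only if $\theta\geq 1/2$. In contrast, weights that only depend on the position of the zeros give nothing new: for generic histograms with equally many nonempty bins, the resulting kernel is a linear combination of Northwestern kernels.
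\end{abstract}

\section{Introduction}
Four crates are stored in three depots and must be delivered to three shops. Suppose that the stocks are one of $[3,1,0]$, $[2,2,0]$ or $[2,1,1]$, and that the same goes for the orders. How many delivery plans are there in each of the nine cases? How many of them are extreme, that is, not an average of other plans? The two answers are
$$\begin{bmatrix}2&2&3\\2&3&4\\3&4&7\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}2&2&3\\2&2&4\\3&4&7\end{bmatrix}.$$
Only one plan has been discarded, namely $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. Yet the first matrix is positive definite, while the second has determinant $-2$.

The first fact is an instance of a theorem of Cuturi (2012): summing $e^{-\langle X,M\rangle}$ over all integral plans $X$ gives a positive definite kernel of the two margins, for suitable costs $M$. The same paper shows that one may instead sum over the extreme plans produced by the Northwestern corner rule. These are special vertices of the transportation polytope, and they need not include an optimal plan. The sum over all vertices always includes one, and is thus a natural soft version of the simplex method's search. Our example shows that it is not positive definite. Can it be repaired by weighting the vertices, or does positivity single out the Northwestern corner rule?

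Later work obtained positive kernels from optimal transportation by changing the geometry of the bins, which are projected on lines (Kolouri et al., 2016) or placed on trees (Le et al., 2019); see also Peyr\'e and Cuturi (2019, \S8.3). We keep the cost and the polytope as they are. We know of no earlier positive kernel that sums over all vertices, and of no converse to the Northwestern construction.

Both possibilities turn out to occur, depending on what the weights may see. After the background of Section~\ref{sec:back}, we show in Section~\ref{sec:all} that weights which use the entries of a vertex can bring in all vertices, and we give two sharp criteria for this. We show in Section~\ref{sec:rigid} that weights which only use its zero pattern lead back to the Northwestern corner rule.

\section{Background}\label{sec:back}
\subsection{Vertices and Their Supports}
Let $\Sigma_d^N$ be the set of vectors of $d$ nonnegative integers with sum $N\geq1$. Let $U(r,c)$ be the polytope of nonnegative matrices with row sums $r$ and column sums $c$, and $\Vcal(r,c)$ its set of vertices. We write $r(I)=\sum_{i\in I}r_i$ and $K^X=\prod k_{ij}^{x_{ij}}$, with $0^0=1$. As usual for kernels, positive definite matrices may be singular. A matrix $K\in\RR_+^{d\times d}$ is \emph{admissible} if it is positive definite. A cost $M$ is \emph{negative definite} if the entrywise exponential $e^{-tM}$ is admissible for all $t>0$, as happens for squared Euclidean distances.

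The \emph{support} $G(X)$ is the bipartite graph whose nodes are the nonempty rows and columns of $X$ and whose edges are the cells $ij$ with $x_{ij}>0$. A matrix of $U(r,c)$ is a vertex if and only if its support is a forest (Klee and Witzgall, 1968), and vertices are integral when $r$ and $c$ are. A vertex is \emph{nondegenerate} if its support is a tree, and $(r,c)$ is \emph{generic} if all vertices are nondegenerate. The sum of the entries in a component $\Gamma$ of $G(X)$ is written $|\Gamma|$.

\subsection{The Northwestern Kernel}
Given orders $\sigma$ of the rows and $\sigma'$ of the columns, a \emph{$(\sigma,\sigma')$-staircase} is the set of cells visited by a path that goes from the first cell to the last by unit steps down or right. Exactly one matrix of $U(r,c)$ has its support inside such a staircase. This is the Northwestern corner solution $\NW^{\sigma\sigma'}(r,c)$. Cuturi (2012, Theorem 2) proved that, for admissible $K$ and any $R\subset S_d$,
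$$W_R(r,c\,;K)=\sum_{\sigma,\sigma'\in R}K^{\NW^{\sigma\sigma'}(r,c)}$$
is positive definite on $\Sigma_d^N$. A bipartite tree is a staircase for some pair of orders if and only if it is a \emph{caterpillar}, meaning that no node has three neighbors that are not leaves. For $d\geq4$ there are vertices whose support is a tree but not a caterpillar.

\subsection{Trees and Connected Colorings}
Give masses $z_1,\dots,z_n$ to $n$ labeled nodes, and the weight $z(\Tcal)=\prod_{uv\in\Tcal}z_uz_v$ to a tree $\Tcal$ on these nodes. The weighted form of Cayley's formula (Moon, 1970) is
\begin{equation}\label{eq:cayley}
\sum_{\Tcal}z(\Tcal)=z_1\cdots z_n\,(z_1+\cdots+z_n)^{n-2}.
\end{equation}
By contraction, the same formula gives the total weight of the ways to join disjoint subtrees into one tree, the $z_v$ being now the masses of the subtrees.

A coloring $\rho\in\{1,\dots,d\}^n$ is \emph{connected} in $\Tcal$ if each nonempty color class spans a subtree. Its \emph{content} is the histogram of the masses of the classes. Two colorings $\rho,\gamma$ define a table $\chi(\rho\,;\gamma)$, whose entry $ij$ is the mass of $\{v:\rho_v=i,\gamma_v=j\}$.

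\section{The Sum over All Vertices as a Positive Definite Kernel}\label{sec:all}
\subsection{Integral Histograms}
Let $f$ be a real function on the positive integers. There is a unique formal series $h(t)=\sum_{n\geq1}h_nt^n$ such that
\begin{equation}\label{eq:fh}
f(n)=[t^n]\,e^{nh(t)}\qquad(n\geq1),
\end{equation}
because the right-hand side is $nh_n$ plus a polynomial in $h_1,\dots,h_{n-1}$. Define
$$C_f(r,c\,;K)=\sum_{X\in\Vcal(r,c)}K^X\prod_{\Gamma}|\Gamma|\prod_{ij\in G(X)}\frac{r_ic_j}{N}\,f(x_{ij}),$$
where $\Gamma$ runs over the components of $G(X)$.

\begin{theorem}\label{theo:all}
The kernel $C_f(\cdot,\cdot\,;K)$ is positive definite on $\Sigma_d^N$ for all $d$, $N$ and admissible $K$ if and only if $h_n\geq0$ for all $n$.
\end{theorem}

The choices $h(t)=t$ and $h(t)=-\log(1-t)$ give $f(n)=n^n/n!$ and $f(n)=\binom{2n-1}{n}$. In both cases every vertex has a positive weight. Hence $-\beta^{-1}\log C_f(r,c\,;e^{-\beta M})$ tends to the optimal transportation cost as $\beta\to\infty$.

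The Northwestern corner rule lays the mass along a path and cuts the path into intervals, once for $r$ and once for $c$. Our proof lays it on a random tree instead. That the tables so obtained are exactly those with acyclic support is the compatibility criterion for two characters in phylogenetics (Estabrook and McMorris, 1977), where related enumerations go back to Carter et al.\ (1990). Sums over bipartite trees with the factor $\prod r_ic_j$ also occur in the study of quiver moduli (Reineke et al., 2012). The cancellation used for the converse is the one in Stanley's (1995) power sum expansion of the chromatic symmetric function.

\begin{proof}
Consider all trees $\Tcal$ on $\{1,\dots,n\}$, $n\geq1$, equipped with positive integer masses $z_v$ of sum $N$. Set
$$\omega(\Tcal)=\frac{z(\Tcal)}{n!}\prod_v\frac{h_{z_v}}{z_v},\qquad
k_\Tcal(r,c)=\sum_{\rho,\gamma}\ \prod_v k_{\rho_v\gamma_v}^{z_v},$$
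where $\rho$ and $\gamma$ run over the connected colorings with contents $r$ and $c$. Let $p(r)$ be the number of nonempty bins of $r$, and $\phi(r)=N^{p(r)-1}\prod_{r_i>0}r_i^{-2}$. Lemma~\ref{lem:id} in the Appendix shows that
\begin{equation}\label{eq:id}
\phi(r)\phi(c)\,C_f(r,c\,;K)=\sum_\Tcal\omega(\Tcal)\,k_\Tcal(r,c).
\end{equation}
The product in $k_\Tcal$ is positive definite in $(\rho,\gamma)$ by Schur's theorem, so $k_\Tcal$ is positive definite as a convolution kernel (Haussler, 1999). If all $h_n\geq0$ then $\omega\geq0$, and $C_f$ is positive definite.

For the converse take $d=N$ and $K=\ones_{d\times d}$. Then $k_\Tcal(r,c)=\nu_\Tcal(r)\nu_\Tcal(c)$, where $\nu_\Tcal(r)$ counts the connected colorings of content $r$. Partitions of $\Tcal$ into $p$ subtrees correspond to sets of $p-1$ edges, and each can be colored in $d!/(d-p)!$ ways. With $\psi(r)=(-1)^{p(r)-1}(d-p(r))!/d!$ we therefore have
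$$\sum_r\psi(r)\nu_\Tcal(r)=\sum_{E\subset\text{edges of }\Tcal}(-1)^{|E|}.$$
This is $1$ for the tree with a single node and $0$ for all others. By \eqref{eq:id}, the quadratic form of $C_f$ at the vector $\phi\psi$ equals $h_N/N$, which must thus be nonnegative.
\end{proof}

\subsection{Real Histograms}
One might suspect that Theorem~\ref{theo:all} owes its positivity to degenerate vertices, such as the diagonal table of $U(r,r)$. To rule this out we pass to the open simplex $\Delta_d$ of positive vectors of sum $1$, where almost every pair is generic. For $\theta<1$ let
$$S_\theta(r,c\,;M)=\sum_{X\in\Vcal(r,c)}e^{-\langle X,M\rangle}\prod_{ij\in G(X)}\frac{r_ic_j}{x_{ij}^\theta}.$$
The entries of a nondegenerate vertex are affine coordinates for $(r,c)$, so $S_\theta$ is integrable on $\Delta_d\times\Delta_d$. We call it positive definite if $\iint S_\theta(r,c\,;M)\psi(r)\psi(c)\geq0$ for all real continuous $\psi$ with compact support.

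\begin{theorem}\label{theo:half}
If $1/2\leq\theta<1$, then $S_\theta(\cdot,\cdot\,;M)$ is positive definite for every $d$ and every negative definite $M$. If $\theta<1/2$, this already fails for $d=2$ and $M=0$.
\end{theorem}

The range $1<1/\theta\leq2$ is that of the stable random trees (Duquesne and Le Gall, 2002), and the critical value corresponds to the Brownian tree. The proof only needs a local limit theorem.

\begin{proof}
Let $1/2\leq\theta<1$, $\alpha=1/\theta$ and $h(t)=t+\frac14((1-t)^\alpha-1)$. All $h_n$ are nonnegative and $h_1>0$. Hence $e^{h(t)-h(1)}$ is the generating function of an integer random variable $Y$ of span $1$. By \eqref{eq:fh}, $f_0(n)=e^{-nh(1)}f(n)$ is the probability that $n$ independent copies of $Y$ sum to $n$. We have
$$\log\mathbb{E}\,e^{is(Y-1)}=e^{is}-1-is+\tfrac14(1-e^{is})^\alpha,$$
which is $\frac14(-is)^\alpha+O(s^2)$ if $\alpha<2$ and $-\frac34s^2+O(s^3)$ if $\alpha=2$. The centered sums divided by $n^\theta$ thus converge to an $\alpha$-stable law, whose density $g$ is positive. For lattice variables of span $1$, Gnedenko's theorem (Ibragimov and Linnik, 1971, Theorem 4.2.1) then gives $n^\theta f_0(n)\to g(0)$.

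The kernel $C_{f_0}=e^{-Nh(1)}C_f$ is positive definite, so
$$N^{-(2d-1)(2-\theta)}\sum_{r,c\in\Sigma_d^N}\psi(r/N)\,\psi(c/N)\,C_{f_0}(r,c\,;e^{-M/N})\geq0.$$
Split the sum according to the support of the vertex. A support with $m$ edges has $2d-m$ components, so each of its terms is $O(N^{2d}\prod x_{ij}^{-\theta})$. The sum of $\prod x_{ij}^{-\theta}$ over $m$ positive integers of total $N$ is $O(N^{m(1-\theta)-1})$. After normalization, supports with $m<2d-1$ therefore contribute $o(1)$. In the same way, trees having an entry at most $\delta N$ contribute $O(\delta^{1-\theta})$. The remaining terms form Riemann sums. Letting $N\to\infty$ and then $\delta\to0$ gives $g(0)^{2d-1}\iint S_\theta\,\psi\,\psi\geq0$.

Now let $\theta<1/2$, $M=0$, $r=[a,1-a]$ and $c=[b,1-b]$ with $a<b<1/2$. The two vertices have nonzero entries $(a,b-a,1-b)$ and $(a,b,1-a-b)$. Dividing $S_\theta$ by $(ab)^{1-\theta}(1-a)^2(1-b)^2$, which does not affect positivity, leaves
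$$\Big(\frac{b}{1-b}\Big)^{1+\theta}(b-a)^{-\theta}+(1-a-b)^{-\theta}.$$
At $(\eta a,\eta b)$ this expression equals $1+\eta\,[\,b^{1+\theta}(b-a)^{-\theta}+\theta(a+b)\,]$, up to an error that is $O(\eta^2)$ in $L^1_{\rm loc}$. Test functions on $(0,\infty)$ with zero integral annihilate constants and $a+b$. If $S_\theta$ were positive definite, the symmetric kernel given for $a<b$ by
$$b^{1+\theta}(b-a)^{-\theta}-(a+b)=\sqrt{ab}\;\kappa(\log(b/a)),\qquad \kappa(t)=e^{t/2}\big[(1-e^{-t})^{-\theta}-1-e^{-t}\big],$$
would thus be nonnegative on such functions.

Take the test function $a^{-3/2}\xi(\log a)$, where $\xi=\zeta'-\zeta/2$, $\zeta(s)=\zeta_0(s/L)$, and $\zeta_0\neq0$ is smooth with compact support. Its integral is $\int(e^{-s/2}\zeta)'\,ds=0$. The quadratic form is $\iint\kappa(|s-t|)\xi(s)\xi(t)$. Divided by $L$, it tends as $L\to\infty$ to $\frac12 I(\theta)\int\zeta_0^2$, where
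$$I(\theta)=\int_0^\infty\kappa=\int_0^1u^{-3/2}\big[(1-u)^{-\theta}-1-u\big]\,du.$$
The function $I$ is strictly increasing. For $\theta=1/2$ the integrand has the primitive $2(1-u-\sqrt{1-u})/\sqrt u$, which vanishes at both ends. So $I(\theta)<0$ for $\theta<1/2$, a contradiction.
\end{proof}

\section{Rigidity of the Northwestern Kernel}\label{sec:rigid}
\subsection{Weights That Only See Zeros}
The \emph{pattern} of a vertex is its support, with the nonempty rows and columns renumbered $1,\dots,p$ and $1,\dots,q$ in their original order. A pattern that is a tree is called a \emph{$p\times q$ tree}. For a real function $w$ on patterns, let
$$V_w(r,c\,;K)=\sum_{X\in\Vcal(r,c)}w(\text{pattern of }X)\,K^X.$$
We say that $w$ is \emph{positive} if $V_w$ is positive definite on $\Sigma_d^N$ for all $d$, $N$ and admissible $K$. Let $s_{\sigma\sigma'}$ be the indicator function of the $(\sigma,\sigma')$-staircases. For $\sigma,\sigma'\in S_n$, let $P_{\sigma\sigma'}$ be the path that visits row $\sigma(1)$, column $\sigma'(1)$, row $\sigma(2)$, and so on up to column $\sigma'(n)$.

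\begin{theorem}\label{theo:rigid}
Let $w$ be positive.
\begin{enumerate}
\item[(a)] For $n\geq2$ the matrix $A_{\sigma\sigma'}=\frac12w(P_{\sigma\sigma'})$ is symmetric, and $w=\sum A_{\sigma\sigma'}s_{\sigma\sigma'}$ on all $n\times n$ trees. In particular, on generic pairs of $\Sigma_n^N$ without empty bins, $V_w$ is a fixed linear combination of the kernels $W_R$.
\item[(b)] If $w\geq0$, then $w$ vanishes on every tree that is not a caterpillar.
\item[(c)] If $w$ is invariant under permutations of rows and of columns, then there is a positive definite array $(a_{pq})$ such that $w=a_{pq}\sum_{\sigma,\sigma'}s_{\sigma\sigma'}$ on $p\times q$ trees, for all $p,q$. Every positive definite array arises in this way.
\end{enumerate}
\end{theorem}

\subsection{Exchange Relations}
The proof rests on linear relations between the values of $w$. In a tree with at least one edge, delete the edges that do not end in a leaf, and call the remaining components \emph{bunches}. Unless the tree is a single edge, a bunch is a non-leaf node together with the leaves attached to it, if any. Two rows, or two columns, of the same bunch are exchanged by an automorphism of the tree.

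Let $B,B'$ be disjoint trees, each with at least one edge, that together cover the $p$ rows and $q$ columns. For a cell $e$ joining them, put $\epsilon(e)=1$ if its row is in $B$ and $\epsilon(e)=-1$ otherwise. The \emph{exchange relations} state that, for all bunches $D$ of $B$ and $D'$ of $B'$,
\begin{equation}\label{eq:ex}
\sum_{e\text{ joining }D\text{ and }D'}\epsilon(e)\,w(B+B'+e)=0.
\end{equation}
Lemma~\ref{lem:ex} in the Appendix shows that positive weights satisfy \eqref{eq:ex}.

Each $s_{\sigma\sigma'}$ satisfies \eqref{eq:ex} too. Indeed, if $B+B'+e$ is a staircase, then $e$ is one of its corners. In the orders $\sigma,\sigma'$, one of the two trees ends at a cell $(i,j)$ and the other begins at $(i+1,j+1)$. The only completions to a staircase are the cells $(i+1,j)$ and $(i,j+1)$, which have opposite signs. They join the same two bunches, because an end cell of a staircase contains a leaf. We call the passage from one completion to the other a \emph{flip}.

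\begin{proof}[Proof of Theorem~\ref{theo:rigid}]
(a) Write $\bar\sigma$ for the reverse of the order $\sigma$. The $(\sigma,\sigma')$-staircases that are paths are the two zigzags $P_{\sigma\sigma'}$ and $P_{\bar\sigma\bar\sigma'}$. Pass from the first to the second by flipping $(i+1,i)$ to $(i,i+1)$ for $i=1,\dots,n-1$ in turn. At each step $B$ and $B'$ are paths with an even number of nodes, so the two bunches concerned are the cells $(i,i)$ and $(i+1,i+1)$. By \eqref{eq:ex} the flip preserves $w$. Hence $A_{\sigma\sigma'}=A_{\bar\sigma\bar\sigma'}$.

Every $n\times n$ path is $P_{\sigma\sigma'}$ for exactly one pair $(\sigma,\sigma')$. It follows that $w-\sum A_{\sigma\sigma'}s_{\sigma\sigma'}$ vanishes on paths. It satisfies \eqref{eq:ex}, so it is zero by Lemma~\ref{lem:path} below.

For $r,c$ with disjoint supports, the entries of $K$ involved in $V_w(r,c\,;K)$ can vary in an open set. Comparing monomials in $V_w(r,c\,;K)=V_w(c,r\,;K)$ shows that $w$ is invariant under transposition. The transpose of $P_{\sigma'\sigma}$ is $P_{\bar\sigma\bar\sigma'}$, so $A$ is symmetric. It is therefore a linear combination of the matrices $\ones_R\ones_R^T$ with $|R|\leq2$, which gives the last assertion.

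(b) Let $v$ be a node with three non-leaf neighbors in a tree $\tau$, and let $L$ be the set of leaves attached to $v$. We prove $w(\tau)=0$ by induction on $|L|$. Remove an edge $e=vu$, with $u$ not a leaf, and apply \eqref{eq:ex} to the bunch $\{v\}\cup L$ and to the bunch of $u$. A cell whose sign is opposite to that of $e$ has an end in $L$. In the tree that it produces, $v$ again has three non-leaf neighbors, and fewer leaves. All such terms vanish by induction, and there are none if $L$ is empty. The terms with the sign of $e$, which include $w(\tau)$, thus sum to zero. Since they are nonnegative, $w(\tau)=0$.

(c) For invariant $w$, all terms of the same sign in \eqref{eq:ex} are equal. The induction in (b) therefore applies again, and $w$ is supported on caterpillars. Up to permutations, these are staircases for the natural orders, and any two such staircases are connected by flips. For a flip from $\tau$ to $\tau'$, \eqref{eq:ex} reads $n_+w(\tau)=n_-w(\tau')$ with positive integers $n_\pm$ that do not depend on $w$. The invariant solutions of \eqref{eq:ex} on $p\times q$ trees thus form a space of dimension at most one, and $\sum s_{\sigma\sigma'}$ is a nonzero solution. This gives the formula.

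When $M=0$, the kernel $H_1$ of Lemma~\ref{lem:crease} equals $p!\,q!\,a_{pq}$ almost everywhere, so $(a_{pq})$ is positive definite. Conversely, given such an array, the kernel
$$a_{p(r)p(c)}\,\frac{p(r)!\,p(c)!}{d!^2}\,W_{S_d}(r,c\,;K)$$
is positive definite by Schur's theorem. It equals $V_w$, where $w$ is $a_{pq}$ times the number of pairs of orders for which the pattern lies in a staircase.
\end{proof}

\begin{lemma}\label{lem:path}
A solution $w$ of \eqref{eq:ex} on $n\times n$ trees that vanishes on paths is zero.
\end{lemma}
\begin{proof}
Call a node of degree at least $3$ a branch node. A \emph{thread} is a path $v=u_0,u_1,\dots,u_\ell=z$ with $\ell\geq1$, where $v$ is a branch node, the inner nodes have degree $2$, and $z$ does not. It is \emph{good} if $z$ is a leaf and $\ell$ is even, or if $z$ is a branch node and $\ell$ is odd.

A tree $\tau$ that is not a path has a good thread. Otherwise all its branch nodes would lie on one side of the bipartition and all its leaves on the other. The degrees on the first side would then add up to at least $2n+1$, whereas $\tau$ has $2n-1$ edges.

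We use induction on the number of leaves of $\tau$, and then on the length of its shortest good thread. Remove the edge $vu_1$ of that thread, leaving $B\ni v$ and $B'\ni u_1$. The bunch of $v$ is $\{v\}\cup L$, where $L$ is the set of leaves attached to $v$.

If $\ell=1$, the bunch of $z$ is likewise $\{z\}\cup L'$. Then \eqref{eq:ex} gives $w(\tau)=\sum_{y\in L,y'\in L'}w(B+B'+yy')$, and these trees have fewer leaves than $\tau$.

If $\ell\geq2$, the bunch of $u_1$ is $\{u_1,u_2\}$, and \eqref{eq:ex} gives $w(\tau)=\sum_{y\in L}w(B+B'+yu_2)$. For $\ell=2$ these trees have fewer leaves. For $\ell\geq3$ they have the same number of leaves and contain the shorter good thread $u_2,\dots,u_\ell$. In all cases $w(\tau)=0$.
\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{theo:rigid} is that one rule $w$ works for every number of bins. We do not treat a rule designed for a single $d$, nor the weights of degenerate vertices. Part (a) identifies the linear span of the positive weights on $n\times n$ trees, but we have not determined exactly which matrices $A$ occur.
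\end{remark}

\section{Conclusion and Future Work}
All vertices of the transportation polytope can contribute to a positive definite kernel, and the kernel then recovers the optimal cost at low temperature. The weights cannot be read from the zero pattern alone, since such weights only reproduce the Northwestern corner rule. Within the family $S_\theta$ they must blow up at least like $x_{ij}^{-1/2}$. It would be interesting to find analogous weights for the faces of each intermediate dimension, and to use the tree expansion \eqref{eq:id} to approximate $C_f$ by sampling.

\section*{Appendix: Intermediate Results for the Proofs of Theorems~\ref{theo:all} and~\ref{theo:rigid}}

\begin{lemma}\label{lem:count}
Fix masses $z_v$ of sum $N$ and colorings $\rho,\gamma$ with contents $r,c$. Let $X=\chi(\rho\,;\gamma)$, and let $n_{ij}$ be the number of nodes with colors $(i,j)$. The sum of $z(\Tcal)$ over the trees in which both colorings are connected is zero unless $G(X)$ is a forest. In that case it equals
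$$\phi(r)\phi(c)\prod_vz_v\prod_\Gamma|\Gamma|\prod_{ij\in G(X)}\frac{r_ic_j}{N}\,x_{ij}^{n_{ij}}.$$
\end{lemma}
\begin{proof}
Let $\Tcal$ be such a tree. Each nonempty cell is the intersection of two subtrees, hence a subtree. Contracting the cells gives a tree in which the cells of each row, and of each column, span a subtree. These subtrees are edge-disjoint, since two distinct cells share at most one row or column. A cycle of $G(X)$ would thus give a nontrivial closed walk without repeated edges in a tree, which is impossible.

Suppose that $G(X)$ is a forest with $m$ edges, $p$ rows and $q$ columns, hence with $\kappa=p+q-m$ components. Choose a tree inside each cell. Then join the cells of each row into a tree, and do the same for each column. This second step uses $(m-p)+(m-q)=m-\kappa$ edges and connects the cells of each component, so it creates no cycle. Finally join the $\kappa$ components into a tree. Each of the required trees is obtained exactly once. By \eqref{eq:cayley}, the three steps have total weights
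$$\prod_vz_v\prod_{ij}x_{ij}^{n_{ij}-2},\qquad \prod_{ij}x_{ij}^2\prod_ir_i^{\deg i-2}\prod_jc_j^{\deg j-2},\qquad N^{\kappa-2}\prod_\Gamma|\Gamma|,$$
where products over $ij$, $i$ and $j$, and degrees, refer to $G(X)$. Multiplying them gives the result.
\end{proof}

\begin{lemma}\label{lem:id}
Equation \eqref{eq:id} holds for every $f$.
\end{lemma}
\begin{proof}
On the right-hand side, first fix $n$, the masses and the two colorings, and sum over trees with Lemma~\ref{lem:count}. Only vertices $X$ contribute, and $\prod_vk_{\rho_v\gamma_v}^{z_v}=K^X$. There are $n!/\prod n_{ij}!$ pairs of colorings with given numbers $n_{ij}$. For fixed $X$ the remaining sum therefore factors over the cells. A cell with entry $x\geq1$ contributes
$$\sum_{n\geq1}\frac{x^n}{n!}\sum_{z_1+\cdots+z_n=x}h_{z_1}\cdots h_{z_n}=[t^x]\,e^{xh(t)}=f(x).\qedhere$$
\end{proof}

We turn to the exchange relations. A measurable positive definite function agrees almost everywhere with a continuous one (Riesz, 1933). In the same spirit, we show that a positive vertex sum cannot jump across the walls $r(I)=c(J)$. The jump of its derivative is again a positive kernel of the same form, so the argument can be repeated.

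A \emph{cloud} is a finite list of points in a Euclidean space. Two clouds $a,b$ define the cost $m_{ij}=\|a_i-b_j\|^2$. These costs fill a set with nonempty interior, as one sees by perturbing a regular simplex. Let $s^{(1)}=(1)$, and obtain $s^{(n+1)}$ from $s^{(n)}$ by replacing its last entry $s$ with $s/3,2s/3$. An \emph{$n$-cloud} $a$ is a cloud whose indices are divided into $n$ nonempty numbered groups. We write $\Omega_a$ for the set of positive vectors that give mass $s^{(n)}_l$ to group $l$ for each $l$. It carries Lebesgue measure, or a unit mass if it is a point.

An \emph{$n$-forest} is a pattern with $n$ components, listed in some order. It is \emph{adapted} to $(a,b)$ if its $l$th component spans the $l$th groups of $a$ and $b$. For such an $F$ and for $(r,c)\in\Omega_a\times\Omega_b$, a unique real matrix $X_F$ supported in $F$ has margins $r,c$. Put
$$E_F(r,c)=\ones[X_F>0\text{ on }F]\;e^{-\langle X_F,M\rangle}.$$
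For each $F$ fix potentials $\lambda_i,\mu_j$, linear in $(m_{ij})_{ij\in F}$, such that $\lambda_i+\mu_j=m_{ij}$ on $F$. Let $\bar m_{ij}=m_{ij}-\lambda_i-\mu_j$ be the reduced costs. Define polynomials in the entries of $M$ by
$$u_1(F)=w(F),\qquad u_{n+1}(F)=\sum_e u_n(F+e)\,\bar m_e,$$
where $e$ runs over the cells that join the last two components of the $(n+1)$-forest $F$. Finally let $H_n^{ab}=\sum_Fu_n(F)E_F$, the sum being over adapted $n$-forests. We say that $H_n$ is \emph{positive} if
$$\sum_{a,b}\iint H_n^{ab}(r,c)\,\psi_a(r)\overline{\psi_b(c)}\geq0$$
for every finite family of $n$-clouds, repetitions allowed, and all complex continuous $\psi_a$ with compact support in $\Omega_a$.

\begin{lemma}\label{lem:crease}
If $w$ is positive, then the following hold for every $n\geq1$.
\begin{enumerate}
\item[$(P_n)$] $H_n$ is positive.
\item[$(Q_n)$] Let $D,D'$ be two of the $n+1$ components of a pattern $F$, and fix an order of the $n$ components left after merging them. Then $\sum_e\epsilon(e)u_n(F+e)=0$ as a polynomial in $M$. Here $e$ runs over the cells joining $D$ and $D'$, with $\epsilon(e)=1$ if its row is in $D$ and $\epsilon(e)=-1$ otherwise.
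\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of $(P_1)$.} Concatenate the clouds into one list of bins and take $K=e^{-M/N}$. Evaluate the quadratic form of $V_w$ with the coefficient $N^{1-p}\psi_a(r/N)$ on each histogram $r$ carried by a cloud $a$ of size $p$. The values of $V_w$ are bounded, and nongeneric pairs lie on finitely many hyperplanes. These Riemann sums thus converge to the quadratic form of $H_1$.

\emph{Expansion near a wall.} Fix $l$, write $s=s_l^{(n)}$, and fix $t\in(0,s)$ with $t\neq s/2$. For each cloud $a$ of a family, choose a nonempty proper subset $I_a$ of its $l$th group, with complement $I_a^c$ in that group. Let $\Omega_a'=\{r\in\Omega_a:r(I_a)=t\}$. Let $v_a$ be the vector that moves a unit of mass from a fixed index of $I_a^c$ to a fixed index of $I_a$.

The entry of an adapted forest at an edge $e$ is $r(I)-c(J)$. Here $I$ and $J$ are the rows and columns of the piece containing the row of $e$, once $e$ is removed from its component. Since $0,t,s-t,s$ are distinct, this entry vanishes identically on $\Omega_a'\times\Omega_b'$ only if $(I,J)$ is $(I_a,I_b)$ or $(I_a^c,I_b^c)$. In that case the forest is $F+e$, where $F$ has two components $D,D'$ spanning these two pairs. At the point $(r+xv_a,c+yv_b)$ the entry at $e$ is then $\epsilon(e)(x-y)$. The cost of the table is $\langle\lambda,r+xv_a\rangle+\langle\mu,c+yv_b\rangle+\epsilon(e)(x-y)\bar m_e$, with the potentials of $F$.

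Consequently, for almost every $(r,c)\in\Omega_a'\times\Omega_b'$ and all small $x\neq y$,
\begin{equation}\label{eq:loc}
H_n^{ab}(r+xv_a,c+yv_b)=R(x,y)+\sum_F\tilde E_F(x,y)\sum_{e:\,\epsilon(e)(x-y)>0}u_n(F+e)\,e^{-|x-y|\bar m_e}.
\end{equation}
The functions $R$ and $\tilde E_F$ are smooth, and $\tilde E_F(0,0)=E_F(r,c)$, where $E_F$ is defined on $\Omega_a'\times\Omega_b'$ by the same formula as before. We shall test $(P_n)$ with the functions
\begin{equation}\label{eq:test}
r+xv_a\longmapsto\psi_a(r)\,\eta^{-1}\Phi'(x/\eta)\qquad(r\in\Omega_a'),
\end{equation}
where $\Phi$ is complex, smooth and compactly supported, and $\eta\to0$. Constant Jacobians are absorbed in the $\psi_a$.

\emph{$(P_n)$ implies $(Q_n)$.} By \eqref{eq:loc}, the jump of $H_n^{ab}$ across $x=y$ is
$$J^{ab}=\sum_F\Big(\sum_e\epsilon(e)u_n(F+e)\Big)E_F.$$
Since $\int\Phi'=0$, bounded convergence shows that the quadratic form at \eqref{eq:test} tends to
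$$\Big(\sum_{a,b}\iint J^{ab}\psi_a\overline{\psi_b}\Big)\int\Phi'\,\overline\Phi .$$
The last integral is purely imaginary, can be nonzero, and changes sign when $\Phi$ is conjugated. The limit is always nonnegative, so the first factor is zero. By polarization, $J^{ab}=0$ almost everywhere.

Let $F\neq F'$ both occur in $J^{ab}$. A cell of $F\setminus F'$ lies in a component with at least two edges. Its entry is therefore nonconstant in $X_F$, while it is zero in $X_{F'}$. For $M$ outside finitely many proper subspaces, the affine functions $\langle X_F,M\rangle$ thus have distinct linear parts, and their exponentials are linearly independent on every open set. Each set $\{X_F>0\}$ is open and nonempty, so the coefficient of each $E_F$ in $J^{ab}$ vanishes. This holds for an open set of matrices $M$, hence identically.

\emph{$(P_n)$ and $(Q_n)$ imply $(P_{n+1})$.} An entry $r(I)-c(J)$ can only vanish in $\Omega_a\times\Omega_b$ if $I$ and $J$ are nonempty proper subsets of their groups. By $(Q_n)$ and \eqref{eq:loc}, $H_n^{ab}$ has no jump across any such wall. It is piecewise smooth with bounded gradient, so it agrees off the walls with a Lipschitz function. We replace it by this function.

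Given a family of $(n+1)$-clouds, merge the last two groups of each and let $I_a$ be the former group $n$. Take $l=n$ and $t=s/3$, so that the sets $\Omega_a'$ are the domains of the given $(n+1)$-clouds. Expanding the exponentials in \eqref{eq:loc} and using $(Q_n)$ gives, for almost every $(r,c)$,
$$\frac{H_n^{ab}(r+\eta xv_a,c+\eta yv_b)-H_n^{ab}(r,c)}{\eta}\longrightarrow Ax+By-\tfrac12|x-y|\,H_{n+1}^{ab}(r,c),$$
where $A,B$ do not depend on $x,y$. The convergence is dominated thanks to the Lipschitz bound. Integration against $\Phi'(x)\overline{\Phi'(y)}$ annihilates affine functions and sends $-\frac12|x-y|$ to $\int|\Phi|^2$. The quadratic form at \eqref{eq:test}, divided by $\eta$, thus tends to $\int|\Phi|^2$ times the quadratic form of $H_{n+1}$. This proves $(P_{n+1})$.
\end{proof}

\begin{lemma}\label{lem:ex}
Every positive $w$ satisfies the exchange relations \eqref{eq:ex}.
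\end{lemma}
\begin{proof}
Let $F$ be an $n$-forest. For $l<n$ let $e_l$ be a cell joining its $l$th component to a later one, and set to zero all costs other than the $m_{e_l}$. We claim that the coefficient of $m_{e_1}\cdots m_{e_{n-1}}$ in $u_n(F)$ is $w(F+e_1+\cdots+e_{n-1})$. Indeed, the potentials of $F$ vanish, and $e_{n-1}$ is the only cell of nonzero cost between its last two components. Hence $u_n(F)=m_{e_{n-1}}u_{n-1}(F+e_{n-1})$. Setting $m_{e_{n-1}}=0$ in the second factor, the claim follows by induction.

Call a subtree $D$ of $B$ \emph{thick} if $D$ has an edge, and so does every component left when the nodes of $D$ are removed from $B$. Let $D\subset B$ and $D'\subset B'$ be thick. Form the pattern that consists of all the leftover components, followed by $D$ and $D'$. Let $e_l$ be the edge that attaches the $l$th leftover component to $D$ or $D'$. Applying the claim to each term of $(Q_n)$, with $D$ and $D'$ merged last, gives \eqref{eq:ex} for $D$ and $D'$.

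A bunch that has an edge is thick. If a bunch is a single node $v$, then $B$ and all components of $B-v$ are thick, and the indicator function of $\{v\}$ is that of $B$ minus those of these components. The left-hand side of \eqref{eq:ex} is bilinear in the indicator functions of the node sets of $D$ and $D'$. It therefore vanishes for all bunches.
\end{proof}

\end{document}
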